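# Exact Retrieval without Separation in Structured Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse and structured Hopfield networks are known to retrieve a memory exactly if it is well separated from the others and the query is close to it. We prove a global exactness guarantee that needs neither assumption. Take any set $\mathcal Y$ of structures and Gaussian patterns in dimension $D$. With high probability, the SparseMAP energy has no metastable state once the inverse temperature exceeds $4e^2(1+\log|\mathcal Y|/D)$, and almost every query then reaches an exact pattern association in finitely many steps. This threshold is optimal up to an additive constant, and we find such a threshold for every mixture size. Arbitrary patterns have the same guarantee, at a polynomial inverse temperature, after a small Gaussian perturbation. The result comes from the bounded *curvature* of the regularizer. A margin is not enough: 1.5-entmax has one, yet keeps metastable states at inverse temperatures exponential in $D$.

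## 1. Introduction

A Hopfield network stores memories as minima of an energy and recalls them by descent (Hopfield, 1982). Modern versions hold exponentially many patterns, and their update is an attention layer (Ramsauer et al., 2021). Both classical and modern energies can have unwanted minima that blend several memories, called **metastable states**.

Santos et al. (2024) showed that sparse transformations make **exact retrieval** possible. They also used SparseMAP (Niculae et al., 2018) to retrieve **pattern associations**, which are sums of patterns indexed by a combinatorial structure. Their guarantees are local: a well-separated association attracts nearby queries. This leaves open what other attractors exist and where other queries go. Their MNIST experiments suggest that more is true. At $\beta=1$, SparseMAP returned an exact association for at least 95% of the queries, whereas normmax tended to retain small mixtures.

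This paper gives a global theory. The difficulty is that associations can be so numerous that some are exponentially close together, and a mixture of two close associations can be stable. We show that such pairs are very unlikely to be selected at a fixed point. Our contributions are:

- We bound the probability of a metastable state of each size, for **any structure**, any regularizer of bounded curvature, and any slightly perturbed patterns (§3.2).
- We deduce that the SparseMAP iteration ends in **exact retrieval from almost every query** (§3.3).
- We show that the resulting thresholds are **sharp** (§4.1), and that the entmax and normmax families fall into three different regimes (§4.2).

**Notation.** We write $\triangle_{\mathcal Y}$ for the distributions on a finite set $\mathcal Y$, and $\mu_p=\sum_y p_y\,y$ for the mean of $p\in\triangle_{\mathcal Y}$. The indicator vector of $U$ is $\mathbf 1_U$. The standard Gaussian density on $\mathbb R^d$ is $\varphi_d$. Norms are Euclidean for vectors and spectral for matrices.

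## 2. Background

### 2.1 Structured Hopfield Networks

The rows of $X\in\mathbb R^{N\times D}$, with $D\ge2$, are the patterns $x_1,\dots,x_N$. Let $\mathcal Y\subseteq\{0,1\}^N$ be a set of structures, each with exactly $k\ge1$ ones. Examples are $k$-subsets, label sequences, spanning trees and perfect matchings. The association indexed by $y$ is $X^\top y$.

Let $\omega$ be continuous and strictly convex on $\mathrm{conv}(\mathcal Y)$. Let $b\in\mathbb R^{\mathcal Y}$ assign an arbitrary fixed score to each structure, such as its total higher-order score in a factor graph. Define

$$\Omega^*(\theta)=\max_{p\in\triangle_{\mathcal Y}}\ \theta^\top\mu_p+b^\top p-\omega(\mu_p).\tag{1}$$

All maximizers have the same mean $\hat y(\theta)=\nabla\Omega^*(\theta)$, which is continuous in $\theta$. The Hopfield-Fenchel-Young energy, up to a constant, and its update are

$$E(q)=\tfrac12\|q\|^2-\beta^{-1}\Omega^*(\beta Xq),\qquad q^{(t+1)}=X^\top\hat y(\beta Xq^{(t)}).\tag{2}$$

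### 2.2 Sparse Transformations and Margins

**SparseMAP** corresponds to $\omega(\mu)=\frac12\|\mu\|^2$. In the **unstructured** case, $\mathcal Y$ consists of the $N$ one-hot vectors and $b=0$. There SparseMAP becomes **sparsemax**, and two further families are defined for $\alpha>1$:

- **$\alpha$-entmax**, with $\omega(\mu)=(\|\mu\|_\alpha^\alpha-1)/(\alpha(\alpha-1))$;
- **$\alpha$-normmax**, with $\omega(\mu)=\|\mu\|_\alpha-1$.

Each of these transformations has a **margin**: it outputs a single structure when that structure's score leads by enough (Blondel et al., 2020). Santos et al. (2024, Props. 2 and 5) derive their local guarantees from this property.

## 3. Metastable States of Hopfield-Fenchel-Young Energies

### 3.1 Order, curvature, and load

**Definition 1 (Order).** The **active set** $A(\theta)\subseteq\mathcal Y$ is the union of the supports of the maximizers in (1). The **order** of a local minimum $q$ of $E$ is the affine dimension of $A(\beta Xq)$. A local minimum of positive order is **metastable**.

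A minimum of order 0 is exactly an association. A minimum of order $m$ is a convex combination of $m+1$ associations.

**Definition 2 (Curvature).** Let $L_m$ be the least constant such that
$$\omega(\mu+d)+\omega(\mu-d)-2\omega(\mu)\le L_m\|d\|^2$$
whenever $\mu\pm d\in\mathrm{conv}(A)$ for some $A\subseteq\mathcal Y$ of affine dimension $m$. The **curvature** is $L=\max_{m\ge1}\min\{1,D/m\}L_m$.

**Example 1.** SparseMAP has $L\le1$ for all $\mathcal Y$ and $b$. So does $\alpha$-entmax with $\alpha\ge2$, whose Hessian is $\mathrm{diag}(\mu_i^{\alpha-2})$. For $\alpha$-normmax with $\alpha\ge2$, the Hessian has norm at most $(\alpha-1)/\|\mu\|_\alpha\le(\alpha-1)(m+1)$, so $L\le(\alpha-1)(D+1)$. For $\alpha<2$, both families have $L=\infty$.

We use the smoothed model of Spielman and Teng (2004):
$$X=\bar X+\sigma G,$$
where $\bar X$ is arbitrary, $\sigma>0$, and $G$ has independent standard Gaussian entries. The matrix $\bar X$ may have clustered or repeated rows. By **random patterns** we mean $\bar X=0$ and $\sigma^2=1/D$. Set

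$$\lambda=\frac{\log|\mathcal Y|}{D},\qquad s^2=(D-1)\sigma^2,\qquad R=\max_{y\in\mathcal Y}\|\bar X^\top y\|,\qquad \rho=\frac{R}{\sigma\sqrt{kD}}+\sqrt{2(\lambda+1)}.$$

We call $\lambda$ the **load**. The number $s$ is roughly the norm of the noise added to one pattern.

### 3.2 A bound for every structure

Our main result is proved in App. B.1.

> **Proposition 1 (Absence of metastable states).** Suppose $L<\infty$. For all $\mathcal Y$, $b$, $\bar X$, $\beta>0$ and $m\ge1$,
> $$\Pr[E\text{ has a local minimum of order }m]\le\big(e(m+1)\rho^2\big)^{\frac{D+1}2}\Big(\frac{eL}{\beta s^2}\Big)^{\frac{m(D-1)}2}.\tag{3}$$
> Moreover,
> $$\Pr[E\text{ has a metastable state}]\le13\rho^2\Big(\frac{2e^2L\rho^2}{\beta s^2}\Big)^{\frac{D-1}2}.\tag{4}$$

Suppose the rows of $\bar X$ have norm at most $M$. Then $\rho^2\le2kM^2/s^2+4(\lambda+1)$ and $\lambda\le k\log N/D$. For SparseMAP, the bound (4) is at most $13\rho^22^{1-D}$ once $\beta$ exceeds an absolute constant times
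$$\frac{kM^2}{s^4}+\frac{1+\lambda}{s^2}.$$
For every $D\ge2$, failure probability $\delta$ requires only a $\beta$ polynomial in $k$, $\log N$, $M$, $1/s$ and $1/\delta$.

Some perturbation is necessary. A sparsemax network with two patterns of equal norm at distance $\eta$ has a metastable state for all $\beta<2/\eta^2$.

For random patterns, (3) gives a sequence of thresholds,
$$\beta_m(\lambda)=e\,\big(2e(m+1)\lambda\big)^{1/m},\qquad\text{so that }\ \beta_1(\lambda)=4e^2\lambda.$$

> **Corollary 1 (Universal thresholds).** Fix $\lambda$, $m\ge1$ and $\beta>\beta_m(\lambda+1)$. Consider random patterns and any network with load at most $\lambda$ and $L\le1$. Except with probability exponentially small in $D$, every local minimum has order less than $m$.

A union bound over all pairs of associations would require $\beta$ of order $e^{4\lambda}$ to exclude metastable states. Corollary 1 makes this linear in $\lambda$. It also shows that at any fixed $\beta>e$, every attractor mixes only $O(\log(2+\lambda))$ associations.

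The proof rests on one observation. At a *fixed* query, the active set depends on only one direction of the noise, and the remaining $D-1$ directions make a mixture unstable with high probability. A local minimum, however, depends on all the noise. We pass from fixed queries to local minima by translating the patterns used by the active structures. This moves the fixed point, and for half of all translations it cannot change the active set at a given query.

### 3.3 Exact retrieval from almost every query

The iteration could still converge to a saddle point. The usual saddle-avoidance theorem (Lee et al., 2016) does not apply, because a sparse update collapses open sets to single points. We give a different argument in App. B.2.

> **Proposition 2 (Global exact retrieval).** Consider SparseMAP with any $\mathcal Y$, $b$, $\bar X$ and $\beta>0$. Almost surely, for Lebesgue-almost every query $q^{(0)}$, the iteration (2) converges to a strict local minimum. If that minimum has order 0, it is reached in finitely many steps.
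>
> Hence, outside an event whose probability is bounded by (4), almost every query satisfies $q^{(t)}=X^\top y$ for some $y\in\mathcal Y$ and all large $t$.

This holds at every load, including loads at which most associations are not attractors. The proposition does not say which association is returned.

## 4. Sharpness and the Choice of Regularizer

In this section the network is unstructured and has $N=\lfloor e^{\lambda D}\rfloor$ random patterns, with $\lambda\ge1$ fixed. All statements hold with probability tending to one as $D\to\infty$. The proofs are in App. B.3.

### 4.1 The thresholds are attained

> **Proposition 3 (Sharpness).** Fix $m\ge1$ and $4\le\beta\le\beta_m(\lambda)-7$. The sparsemax energy has a local minimum of order $m$.

So, in the worst case over structures, mixtures of order $m$ disappear between $\beta_m(\lambda)-7$ and $\beta_m(\lambda+1)$, whenever the former is at least 4. In particular, the critical inverse temperature for exactness is $4e^2\lambda+O(1)$. Up to this additive constant, no structure and no choice of factor scores is harder than an unstructured list of $|\mathcal Y|$ patterns.

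### 4.2 A margin is not enough

> **Proposition 4 (Persistent metastable states).**
> 1. Fix $\alpha\ge2$ and $\beta\ge5$. The $\alpha$-normmax energy has a local minimum whose weights are asymptotically uniform on $\lceil(2\beta)^\alpha\rceil$ patterns.
> 2. Fix $1<\alpha<2$, and let $\beta\to\infty$ with $\beta\le(2\lambda)^{(2-\alpha)D/2}$. The $\alpha$-entmax and $\alpha$-normmax energies each have a local minimum of order 1.

The minima in part 2 lie close to a stored pattern but do not equal it. Combining Propositions 1 and 4 gives three regimes, although every transformation listed has a margin:

| Transformation | $\beta$ beyond which all local minima are exact |
|---|---|
| SparseMAP; entmax with $\alpha\ge2$ | bounded independently of $D$ |
| normmax with $\alpha\ge2$ | unbounded, but $O(D)$ |
| entmax or normmax with $1<\alpha<2$ | at least exponential in $D$ |

## 5. Related Work

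Hu et al. (2023) and Wu et al. (2024) bound the retrieval error of sparse Hopfield networks. The closest work to ours is Santos et al. (2024, 2025), from which we take the model and the notion of exact retrieval. Those results concern separated memories and do not exclude other attractors. For softmax, Lucibello and Mézard (2024) compute retrieval thresholds at exponential load. Schimmenti and Ciarchi (2026) study the bifurcations of softmax fixed points through a spectral stability criterion, of which condition (c) in App. B.1 is a sparse counterpart.

At $\beta=\infty$, the update is the iterated linear optimization of Felzenszwalb et al. (2021), who observe that only vertices of a polytope can attract. We determine how large a finite $\beta$ must be for this to hold. For a single perturbed score vector, isolation lemmas show that a slightly regularized problem returns a vertex (Beier and Vöcking, 2006; Friedlander, 2026). Here the scores depend on the unknown fixed point, and there can be exponentially many fixed points.

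Our proofs borrow several tools. Integrating over the location of a minimum is the Kac–Rice method (Azaïs and Wschebor, 2009). Lemma 2 is the contact-set argument of Alexandrov, Bakelman and Pucci (Caffarelli and Cabré, 1995). Excluding a null set of step sizes to avoid saddles appears, for smooth objectives, in Mușat and Boumal (2025). The lower bounds use the second moment method.

## 6. Conclusions

For slightly perturbed patterns and any structure, a polynomial inverse temperature makes every local minimum of the SparseMAP energy an exact association, and almost every query reaches one. For random patterns, the worst-case threshold is $4e^2\lambda+O(1)$. Margins explain local exactness, while the global result uses bounded curvature. We have not bounded the number of iterations at finite $\beta$, and our convergence result covers only SparseMAP. Both extensions remain open.

## A. Auxiliary Results

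**Lemma 1 (Gaussian estimates).**

1. Let $S$ be the positive part of the maximum of at most $n$ standard Gaussians, not necessarily independent. Then $(\mathbb ES^{2j})^{1/j}\le2\log n+2j$ for integers $j\ge1$.
2. The unit ball of $\mathbb R^d$ has volume $v_d\le(\pi d)^{-1/2}(2\pi e/d)^{d/2}$. A Gaussian vector with any mean and covariance $\sigma^2I_d$ has norm at most $r$ with probability at most $(er^2/(d\sigma^2))^{d/2}$.

*Proof.* A union bound gives $\Pr[S^2>2\log n+2x]\le e^{-x}$. Part 1 follows from Minkowski's inequality and $(j!)^{1/j}\le j$. The volume bound is Stirling's inequality. For the last claim, multiply the volume of the ball by the maximum of the density. ∎

**Lemma 2 (Contact set).** Let $\psi\in C^1(\mathbb R^D)$, with $\frac12\|q\|^2-\psi(q)$ convex. Let $\mathcal C$ be the set of points $q$ near which $\psi$ lies on or above its tangent plane at $q$. For every Borel set $\mathcal S\subseteq\mathcal C$ and continuous $f\ge0$,
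$$\int_{\nabla\psi(\mathcal S)}f\le\int_{\mathcal S}f(\nabla\psi(q))\,dq.$$

*Proof.* Let $\mathcal C_j$ be the closed set of points where the tangent inequality holds within radius $1/j$. Take $q,q'\in\mathcal C_j$ and put $d=\nabla\psi(q')-\nabla\psi(q)$. If the two points are close enough that $\|q-q'\|+\|d\|\le1/j$, then
$$\psi(q)+\nabla\psi(q)^\top(q'-d-q)\le\psi(q'-d)\le\psi(q')-\nabla\psi(q')^\top d+\tfrac12\|d\|^2.$$
The second inequality uses the convexity assumption. Hence
$$\psi(q')-\psi(q)-\nabla\psi(q)^\top(q'-q)\ge\tfrac12\|d\|^2.$$
Exchanging $q$ and $q'$ and adding gives $d^\top(q'-q)\ge\|d\|^2$, so $\|d\|\le\|q'-q\|$.

Thus $\mathcal C$ splits into countably many Borel sets on each of which $\nabla\psi$ is 1-Lipschitz. Such maps do not increase Lebesgue measure, and the claim follows. ∎

For a positive definite $j\times j$ matrix $\Gamma$, let $J(\Gamma)=\frac12(\operatorname{tr}\Gamma-j-\log\det\Gamma)$.

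**Lemma 3 (Finding a configuration).** Take $N=\lfloor e^{\lambda D}\rfloor$ random patterns. Fix $c\ge0$, $\eta>0$, and a positive definite $r\times r$ matrix $\Gamma^*$ whose principal submatrices satisfy
$$|I|\lambda-J(\Gamma^*_I)>c\qquad\text{for all nonempty }I\subseteq\{1,\dots,r\}.\tag{5}$$
Let $\mathcal W_D$ be Borel sets of symmetric matrices that converge uniformly to $\Gamma^*$ and have Lebesgue measure at least $e^{-(c+o(1))D}$. Let $u$ be a measurable map from $r$-tuples of vectors to unit vectors.

Then, with probability tending to one, some $r$-tuple of patterns has its Gram matrix in $\mathcal W_D$ and satisfies $x_l^\top u\le\sqrt{2\lambda}+\eta$ for every pattern $x_l$ outside the tuple.

*Proof.* Split the patterns into $r$ groups of size $\lfloor N/r\rfloor$. Call a tuple with one member from each group *good* if its Gram matrix is in $\mathcal W_D$. Let $W$ count the good tuples.

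By the Wishart formula, the Gram matrix of $j$ patterns has density $\exp(-DJ(\Gamma)+O(\log D))$, locally uniformly in positive definite $\Gamma$. So a tuple is good with probability at least $e^{-D(J(\Gamma^*)+c+o(1))}$.

Condition on the members indexed by $I$. By rotation invariance, the conditional law of the Gram matrix depends only on $\Gamma_I$, and its density is a ratio of Wishart densities. The conditional probability of being good is therefore at most $e^{-D(J(\Gamma^*)-J(\Gamma_I^*)-o(1))}$. Grouping pairs of tuples by the positions they share gives
$$\frac{\operatorname{Var}W}{(\mathbb EW)^2}\le\sum_{I\ne\emptyset}e^{-D(|I|\lambda-J(\Gamma_I^*)-c-o(1))}\to0.$$
Hence $W\ge\frac12\mathbb EW$ with probability tending to one.

Given a tuple, the other patterns are independent of its vector $u$. Some pattern violates the stated inequality with probability at most $Ne^{-D(\sqrt{2\lambda}+\eta)^2/2}=o(1)$. By Markov's inequality, with probability tending to one, fewer than $\frac12\mathbb EW$ good tuples have a violation. ∎

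## B. Proofs of Main Text

### B.1 Proof of Proposition 1

Fix $A\subseteq\mathcal Y$ of affine dimension $m$. Let the columns of $B_A\in\mathbb R^{N\times m}$ be an orthonormal basis for the span of the differences of members of $A$. Let $U$ be the union of the supports of the members of $A$.

Some $m+1$ members span $A$ affinely, so $U$ is the union of their supports. Hence $|U|\le(m+1)k$, and at most $|\mathcal Y|^{m+1}$ sets $U$ arise as $A$ varies. Also $\mathbf 1_U^\top y=k$ for $y\in A$, so $B_A^\top\mathbf 1_U=0$.

**Step 1: Necessary conditions.** Let $\mathcal P_A(X,q)$ be the conjunction of

- (a) $A(\beta Xq)=A$;
- (b) $\|q\|^2\le\max_{y\in\mathcal Y}y^\top Xq$;
- (c) $\beta\|B_A^\top X\|^2\le L_m$.

We claim that a local minimum $q$ with active set $A$ satisfies $\mathcal P_A(X,q)$. Stationarity gives $q=X^\top\mu$ with $\mu=\hat y(\beta Xq)$, which implies (b).

For (c), average maximizers of (1) to obtain one, $p$, whose support is all of $A$. Let $d$ be a unit vector in the range of $B_A$. For small $\epsilon$, there are distributions $p_\pm$ on $A$ with average $p$ and means $\mu_\pm=\mu\pm\epsilon d$. Using $p_\pm$ as candidates in (1) gives
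$$E(X^\top\mu_\pm)\le-\tfrac12\|X^\top\mu_\pm\|^2+\beta^{-1}\big(\omega(\mu_\pm)-b^\top p_\pm\big),$$
with equality at $\epsilon=0$. Therefore
$$0\le E(X^\top\mu_+)+E(X^\top\mu_-)-2E(q)\le\epsilon^2\big(L_m/\beta-\|X^\top d\|^2\big),$$
which is (c).

**Step 2: One-sided invariance.** We claim that
$$\mathcal P_A(X,q)\ \text{ and }\ v^\top q\ge0\quad\Longrightarrow\quad\mathcal P_A(X+\mathbf 1_Uv^\top,q).\tag{6}$$
The scores change by $c\mathbf 1_U$, where $c=\beta v^\top q\ge0$. This raises the objective in (1) by at most $ck$ at every distribution, and by exactly $ck$ at every old maximizer. So the set of maximizers is unchanged, which preserves (a). The right side of (b) does not decrease, and $B_A^\top X$ is unchanged.

**Step 3: From local minima to fixed queries.** Put $z=G^\top\mathbf 1_U/\sqrt{|U|}$ and write
$$X=X_z:=X_0+\sigma\mathbf 1_Uz^\top/\sqrt{|U|}.$$
Then $z$ is standard Gaussian in $\mathbb R^D$ and independent of $X_0$. Condition on $X_0$.

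Let $E_A$ be the energy obtained by restricting (1) to distributions on $A$. We have $E_A\ge E$, with equality wherever (a) holds. So a local minimum of $E$ with active set $A$ is also a local minimum of $E_A$. Since $\mathbf 1_U^\top y=k$ on $A$,
$$E_A(q)=\psi(q)-\gamma z^\top q,\qquad\gamma=\frac{k\sigma}{\sqrt{|U|}}\ge\sigma\sqrt{\frac k{m+1}},$$
where $\psi$ depends only on $X_0$ and satisfies the hypotheses of Lemma 2.

At a local minimum $q$ of $E_A$, we have $q\in\mathcal C$ and $z=\zeta(q):=\nabla\psi(q)/\gamma$. Let $\mathcal M_A$ be the event that $E$ has a local minimum with active set $A$. By Step 1, this event forces $z\in\zeta(\mathcal S)$, where
$$\mathcal S=\{q\in\mathcal C:\mathcal P_A(X_{\zeta(q)},q)\}.$$
Lemma 2 gives
$$\Pr[\mathcal M_A\mid X_0]\le\gamma^{-D}\int_{\mathcal S}\varphi_D(\zeta(q))\,dq.$$

For nonzero $q\in\mathcal S$, put $u=q/\|q\|$. Using $\varphi_1(a)=\int_a^\infty x\varphi_1(x)\,dx$ and then (6),
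$$(2\pi)^{\frac{D-1}2}\varphi_D(\zeta(q))\le\varphi_1(u^\top\zeta(q))\le\mathbb E_z\big[(u^\top z)_+\mathbb 1\{u^\top z\ge u^\top\zeta(q)\}\big]\le\mathbb E_z\big[(u^\top z)_+\mathbb 1\{\mathcal P_A(X_z,q)\}\big].$$
Averaging over $X_0$ yields
$$\Pr[\mathcal M_A]\le\sqrt{2\pi}\Big(\frac{m+1}{2\pi k\sigma^2}\Big)^{D/2}\int_{\mathbb R^D}\mathbb E\big[(u^\top z)_+\mathbb 1\{\mathcal P_A(X,q)\}\big]\,dq.\tag{7}$$
Inside this integral, $q$ is deterministic and $X$ has its original law.

**Step 4: Summing over active sets.** Fix $q\neq0$, and let $g=Gu$, a standard Gaussian vector in $\mathbb R^N$. Define
$$Z=\max_U\frac{(\mathbf 1_U^\top g)_+}{\sqrt{|U|}},\qquad S=\max_{y\in\mathcal Y}\frac{(y^\top g)_+}{\sqrt k},$$
where $U$ ranges over unions of $m+1$ supports. Then $(u^\top z)_+\le Z$ for every $A$, and (b) implies $\|q\|\le R+\sigma\sqrt k\,S$.

Given $g$, at most one $A$ satisfies (a). Let the columns of $V$ be an orthonormal basis of $u^\perp$. Since $GV$ is independent of $g$, the matrix $B_A^\top XV$ conditionally has $m(D-1)$ independent Gaussian entries of variance $\sigma^2$. Under (c), its squared Frobenius norm is at most $\min\{m,D\}L_m/\beta\le mL/\beta$. By Lemma 1, this has conditional probability at most
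$$\pi_m=\Big(\frac{eL}{\beta s^2}\Big)^{m(D-1)/2}.$$

Summing (7) over all $A$ of dimension $m$ and integrating over $q$ gives
$$\sum_A\Pr[\mathcal M_A]\le\sqrt{2\pi}\Big(\frac{m+1}{2\pi k\sigma^2}\Big)^{D/2}\pi_m\,v_D\,\mathbb E\big[Z(R+\sigma\sqrt k\,S)^D\big].$$
Lemma 1 and Minkowski's inequality give
$$\mathbb EZ^2\le2(m+1)\lambda D+2\le(m+1)D\rho^2,\qquad\mathbb E(R+\sigma\sqrt k\,S)^{2D}\le(\sigma\sqrt{kD}\,\rho)^{2D}.$$
By Cauchy–Schwarz and the bound on $v_D$, the sum is at most
$$\sqrt{2(m+1)}\,\rho\,\big(e(m+1)\rho^2\big)^{D/2}\pi_m.$$
This implies (3).

**Step 5: Summing over orders.** Put $h=\beta s^2/(eL)$. The bound (3) for order $m+1$, divided by the bound for order $m$, is
$$\Big(\frac{m+2}{m+1}\Big)^{(D+1)/2}h^{-(D-1)/2}.\tag{8}$$
The bound (4) is trivial unless $h\ge2e\rho^2\ge4e$. In that case (8) is below $0.56$, and summing the geometric series gives (4), because $2e/0.44<13$. ∎

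**Proof of Corollary 1.** Here $\rho^2\le2(\lambda+1)$ and $s^2\to1$, and we may use $L=1$ in (3). For some $\epsilon>0$ and all large $D$, we have $h^m\ge(1+\epsilon)\,2e(m+1)(\lambda+1)$. Hence (3) is exponentially small. Also $h>e^{1/m}>(m+2)/(m+1)$, so (8) tends to zero uniformly over orders at least $m$. Summing over these orders proves the claim. ∎

### B.2 Proof of Proposition 2

Let $\Pi_A=B_AB_A^\top$, with $\Pi_A=0$ if $|A|=1$. Suppose $A(\theta)=A$ and $\mu=\hat y(\theta)$. The optimality conditions for (1) give
$$(\theta-\mu)^\top(y-y')=b_{y'}-b_y\qquad\text{for }y,y'\in A.$$
Together with $\mu\in\mathrm{aff}(A)$, this shows that $\mu=c_A+\Pi_A\theta$, where $c_A$ depends only on $A$ and $b$, and $\mathbf 1^\top c_A=k$. On the cell $\{q:A(\beta Xq)=A\}$, the update is therefore
$$T(q)=X^\top c_A+H_Aq,\qquad H_A=\beta X^\top\Pi_AX.$$
Let $\kappa_A$ be the largest eigenvalue of $H_A$, and let $W_A$ be the orthogonal projector onto its eigenspace.

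**Step 1: Generic properties.** The polynomial $\det(I-H_A)$ in $X$ equals 1 at $X=0$, so it is almost surely nonzero. Every fixed point is then one of the finitely many points $q_A=(I-H_A)^{-1}X^\top c_A$.

Write $X=X_0+\mathbf 1v^\top$, where $v=\sigma G^\top\mathbf 1/N$ is independent of $X_0$. Adding a constant to all scores does not change the maximizers of (1), and $\Pi_A\mathbf 1=0$. So the cells and the matrices $H_A$ depend only on $X_0$. In contrast, $X^\top c_A=X_0^\top c_A+kv$ has a density given $X_0$.

The cells are semialgebraic, so their boundaries have measure zero. It follows that, almost surely, every fixed point is interior to its cell, and $W_AX^\top c_A\ne0$ for every $A$.

**Step 2: Convergence.** Fix $q^{(0)}$. Since $\nabla E(q)=q-T(q)$ and $\frac12\|q\|^2-E(q)$ is convex,
$$E(T(q))\le E(q)-\tfrac12\|T(q)-q\|^2.$$
The iterates are bounded, so their steps tend to zero. Their limit set is therefore connected and consists of fixed points. Hence they converge to some $q_A$ and eventually stay in its cell, where the Hessian of $E$ is $I-H_A$.

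If $\kappa_A<1$, the limit is a strict local minimum. If $|A|=1$, then $H_A=0$, and the limit is reached one step after the cell is entered. The case $\kappa_A=1$ was excluded in Step 1.

**Step 3: Saddles are avoided.** Suppose $\kappa_A>1$. For large $t$, the vector $W_A(q^{(t)}-q_A)$ is multiplied by $\kappa_A$ at each step, yet tends to zero. It must therefore vanish, which means
$$(1-\kappa_A)W_Aq^{(t)}=W_AX^\top c_A.\tag{9}$$

Fix $t$, $A$, and the active sets used in the first $t$ updates. Composing the corresponding affine maps gives $q^{(t)}=Q(X)$ for a polynomial map $Q$. Let $\mathcal N$ be the set of matrices $X$ such that $\kappa_A>0$, $W_AX^\top c_A\ne0$, and (9) holds with $Q(X)$ in place of $q^{(t)}$.

Take $X\in\mathcal N$ and $\tau>0$. Replacing $X$ by $\tau X$ multiplies $\kappa_A$ by $\tau^2$ and leaves $W_A$ unchanged. So $\tau X\in\mathcal N$ requires
$$(1-\tau^2\kappa_A)W_AQ(\tau X)-\tau W_AX^\top c_A=0.$$
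The left side is a vector of polynomials in $\tau$, and it is nonzero at $\tau=\kappa_A^{-1/2}$. Thus every ray from the origin meets $\mathcal N$ in finitely many points. By polar coordinates, $\mathcal N$ has measure zero.

There are countably many choices of $t$ and of the active sets. So for each fixed query, the case $\kappa_A>1$ has probability zero. Fubini's theorem gives the statement for almost every query, and (4) gives the final assertion. ∎

### B.3 Proofs of Propositions 3 and 4

**Reduction to a face.** On the simplex, let
$$F(\mu)=\tfrac\beta2\|X^\top\mu\|^2-\omega(\mu).$$
This function is $C^1$ for the transformations considered. Suppose $\mu$ is a local maximum of $F$, and put $q=X^\top\mu$. The first-order conditions give $\mu=\hat y(\beta Xq)$. For $q'$ near $q$, the point $\mu'=\hat y(\beta Xq')$ is near $\mu$, so
$$E(q')=\tfrac12\|q'-X^\top\mu'\|^2-F(\mu')/\beta\ge-F(\mu)/\beta=E(q).$$
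Hence $q$ is a local minimum of $E$, of order $|\mathrm{supp}\,\mu|-1$.

Now suppose $\mu$ has support $\{1,\dots,r\}$, maximizes $F$ locally on that face, and satisfies
$$\partial_lF(\mu)<\partial_1F(\mu)\qquad\text{for all }l>r.\tag{10}$$
Near $\mu$, moving all mass outside the face to coordinate 1 can only increase $F$. So $\mu$ is a local maximum on the whole simplex.

The restriction of $F$ to the face depends only on the Gram matrix of its $r$ patterns. In each case below we choose a local maximum on the face, and apply Lemma 3 with $u=q/\|q\|$ to obtain (10).

**Nearly uniform mixtures.** At the uniform point of the face, let $a=\partial_1\omega$. By symmetry, the Hessian of $\omega$ along the face at that point is a scalar $\chi$. The values are
$$(a,\chi)=(1/r,\ 1)\ \text{ for sparsemax},\qquad(a,\chi)=\big(r^{1/\alpha-1},\ (\alpha-1)r^{1/\alpha}\big)\ \text{ for normmax}.$$
For $0<\kappa<\chi/\beta$, set
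$$t^2=2\lambda+\frac{2a}\beta,\qquad\Gamma^*=t^2\mathbf 1\mathbf 1^\top+\kappa\Big(I-\frac{\mathbf 1\mathbf 1^\top}r\Big).$$
Let $\mathcal W_D$ be the entrywise $1/D$-neighborhood of $\Gamma^*$, so that we may take $c=0$.

For the Gram matrix $\Gamma^*$, the uniform point is critical for $F$ on the face, with Hessian $\beta\kappa-\chi<0$. By the implicit function theorem, every Gram matrix in $\mathcal W_D$ has a local maximum within $o(1)$ of uniform. At that maximum, $\|q\|=t+o(1)$ and
$$\beta^{-1}\partial_1F=t^2-a/\beta+o(1)=\tfrac12(t^2+2\lambda)+o(1).$$
The conclusion of Lemma 3 gives $\beta^{-1}\partial_lF\le t(\sqrt{2\lambda}+\eta)+o(1)$ for $l>r$. Since $\frac12(t^2+2\lambda)>t\sqrt{2\lambda}$, condition (10) holds for small $\eta$.

It remains to check (5). A $j\times j$ principal submatrix of $\Gamma^*$ has trace at most $j(t^2+\kappa)$ and determinant at least $2j\lambda\kappa^{j-1}$. So, for $|I|=j$,
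$$2\big(j\lambda-J(\Gamma_I^*)\big)\ge f(j):=j\Big(1-\kappa-\frac{2a}\beta\Big)+(j-1)\log\kappa+\log(2j\lambda).$$
The function $f$ is concave, so it suffices to show $f(1)>0$ and $f(r)>0$.

*Proposition 3.* Take $r=m+1$. At $\kappa=1/\beta$,
$$f(j)\ge\log(2ej\lambda)-(j-1)\log(\beta/e)-2j/\beta.$$
Thus $f(1)>0$ and $f(r)\ge m\big[\log(\beta_m(\lambda)/\beta)-4/\beta\big]$. The latter is positive because, for $\beta\ge4$,
$$\beta e^{4/\beta}\le\beta+4(e-1)<\beta+7\le\beta_m(\lambda).$$
Both inequalities persist for $\kappa$ slightly below $1/\beta$. ∎

*Proposition 4, part 1.* Take $r=\lceil(2\beta)^\alpha\rceil\ge100$ and $\kappa=1$. Then $\chi\ge2\beta$, so this $\kappa$ is admissible. Since $r^{1/\alpha}\le2\beta+1$, we have $2ar/\beta\le4.4$. Hence $f(j)\ge\log(2j)-4.4j/r$, which is positive at $j=1$ and at $j=r$. ∎

**Mixtures near a pattern.** For Proposition 4, part 2, take $r=2$ and $w(p)=\omega(1-p,p)$. For both families, differentiation gives
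$$w'(p)\ge-m_\Omega+p^{\alpha-1},\qquad w'(0)=-m_\Omega.$$
Here $m_\Omega$ is the margin, equal to $1/(\alpha-1)$ for entmax and to 1 for normmax. All partial derivatives of $\omega$ lie in $[0,m_\Omega]$.

Take $t^2$ slightly larger than $2\lambda$, and set
$$\Gamma^*=\begin{pmatrix}t^2&t^2\\t^2&t^2+1\end{pmatrix},\qquad p_0=(4\beta)^{-1/(2-\alpha)}.$$
Let $\mathcal W_D$ consist of the symmetric matrices whose diagonal entries are within $1/D$ of those of $\Gamma^*$ and which satisfy
$$0<m_\Omega-\beta(\Gamma_{11}-\Gamma_{12})<\beta p_0.$$
These sets converge to $\Gamma^*$ because $\beta\to\infty$. Their measure is $4p_0/D^2$, which is at least $e^{-(c+o(1))D}$ with $c=\frac12\log(2\lambda)$.

As $t^2\downarrow2\lambda$, the left side of (5) tends to $\frac12\log(2e\lambda)$ for $I=\{1\}$ and $I=\{1,2\}$. For $I=\{2\}$ it tends to $\frac12\log(2\lambda+1)$. All three limits exceed $c$, so Lemma 3 applies.

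Along the edge $\mu=(1-p,p)$,
$$\frac{dF}{dp}=-\beta(\Gamma_{11}-\Gamma_{12})+\beta p\|x_1-x_2\|^2-w'(p).$$
This is positive at $p=0$. For large $D$ we have $\|x_1-x_2\|^2\le2$, so at $p=p_0$ it is at most
$$3\beta p_0-p_0^{\alpha-1}=-\beta p_0<0.$$
Hence $F$ has a local maximum on the edge with $0<p<p_0$.

At that maximum, $\|q\|=t+o(1)$ and $\beta^{-1}\partial_1F=t^2+o(1)$. Lemma 3 gives $\beta^{-1}\partial_lF\le t(\sqrt{2\lambda}+\eta)+o(1)$ for $l>2$. Choosing $\eta<t-\sqrt{2\lambda}$ gives (10), and hence a local minimum of order 1. ∎
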